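# LOGIC SEPARATION AND VISIBLE POINTS: A SHORT PROOF OF THE RECOVERY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aslanyan and Ryazanov considered Boolean functions that equal 1 on a ball of the $n$-cube and 0 on an opposite ball, with only $o(2^n)$ vertices between the balls. Their theorem says that logic separation almost always recovers such a function at almost all vertices from $n2^{n-\varepsilon(n)\sqrt n}$ uniformly random learning points, where $\varepsilon(n)\to0$. We give a short self-contained proof whose single probabilistic step does not involve the function. It yields an explicit error bound and an exponentially small failure probability, for all these functions at once. A separate argument shows that $\varepsilon(n)$ cannot be replaced by a positive constant.

## 1. Introduction

Logic separation is a recognition principle in which a learning object passes its class to an unknown object unless a learning object of the other class stands between them [1, 2]. Objects are vertices of the cube $M=\{0,1\}^n$, with Hamming distance $\rho$ and balls $S(x,r)$. The interval
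$$[x,y]=\{z:\ x\oplus z\le x\oplus y\}$$
is the smallest subcube containing $x$ and $y$, and has $2^{\rho(x,y)}$ vertices. A function $f_0:M\to\{0,1\}$ defines the two classes. We know only its restriction $f$ to a nonempty learning set $L$.

A point $y\in L$ *reaches* $x$ if $[x,y]$ contains no learning point of the class opposite to that of $y$. Thus $x$ is reached from class 1 or class 0 exactly when it is covered by the reduced disjunctive normal form of $f$ or $\bar f$, respectively. The logic separation rule, called $F_0$ in [1], puts $f_1(x)=\sigma$ if $x$ is reached from class $\sigma$ and not from the other class. We call $x$ *recognized* if $f_1(x)=f_0(x)$, so an undecided vertex counts as an error. The function $f_1$ always continues $f$, because a point $x\in L$ reaches itself and lies in every interval $[x,y]$.

For $0\le k_1<k_2\le n$, let $K(n,k_1,k_2)$ consist of the functions $f_0$ such that, for some centre $\tilde\alpha$,
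$$f_0(x)=1\ \text{ if }\rho(\tilde\alpha,x)\le k_1,\qquad f_0(x)=0\ \text{ if }\rho(\tilde\alpha,x)\ge k_2 .$$
The values in the intermediate band are arbitrary. The band occupies the fraction
$$b=2^{-n}\sum_{k_1<j<k_2}C_n^j$$
of the cube. The main result of [1], announced in its introduction and stated as Proposition 5(12), is the following.

*Let $f_0\in K(n,k_1,k_2)$ with $b\to0$. Let $L$ be a uniformly random set of $l\ge n2^{n-\varepsilon(n)\sqrt n}$ vertices, where $\varepsilon(n)\to0$. Then, with probability tending to 1, the fraction of recognized vertices is $1-o(1)$.*

The condition $b\to0$ is the compactness assumption made in [1] just before that proposition. We read the radius printed there as $n-k_1$ as $k_1$, in agreement with the band defined there.

The only earlier proof known to us is the one in [1]. It fixes a vertex deep inside one ball and counts the subcubes of a given dimension through it. Multiplying by a hypergeometric probability bounds the chance that the wrong class reaches this vertex. To finish, one has to evaluate the bound, treat the other ball, and pass from one vertex to the whole cube. One also needs the fact, taken from [2], that some class reaches every vertex.

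We first remove the classes from the problem. The decision at $x$ depends only on the learning points *visible* from $x$, and visibility is a property of $L$ alone. One inequality then shows that all visible points are close, at all vertices together. No subcubes have to be fitted inside a class or counted by dimension, the classes need no separate treatment, and there is no averaging step.

The ingredients are familiar. Visible points are the Boolean version of potential, or layered, nearest neighbours [3, 4]. A connection between nearest neighbour rules and logical classifiers is studied in [5]. The union bound over subcubes missed by a random set is standard (see [6] and the survey in [7]), and it also underlies [1]. Our contribution is the shorter route obtained by combining them.

Sections 2 and 3 contain the whole proof. Section 4, which the proof does not use, examines the hypotheses. Each proposition is stated after the argument that proves it.

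## 2. Locality of Logic Separation

Call $y$ *visible* from $x$ if $L\cap[x,y]=\{y\}$. A visible point clearly reaches $x$.

Given any $y\in L$, take a point $z$ of $L\cap[x,y]$ nearest to $x$. All other vertices of $[x,z]$ lie in $[x,y]$ and are nearer to $x$, so $z$ is visible. If $y$ reaches $x$, then $z$ has the same class as $y$. Hence visible points exist, and their classes are exactly the classes that reach $x$. This proves:

**Proposition 1.** *For any $f_0$ and any nonempty $L$, a vertex $x$ is recognized if and only if $f_0(y)=f_0(x)$ for every $y$ visible from $x$.*

Now let $d\ge0$ be an integer and draw $l\ge n2^{n-d}$ distinct random vertices one at a time. As long as a fixed set $A$ has been missed, the next draw hits it with probability at least $|A|/2^n$. So $L$ misses $A$ with probability at most $e^{-l|A|/2^n}$.

Fix $x,y$ with $\rho(x,y)>d$. For $y$ to be visible from $x$, the set $L$ must miss $[x,y]\setminus\{y\}$, which has at least $2^{d+1}-1$ vertices. Since $l\le2^n$, this has probability at most
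$$\exp\left(-l\,\frac{2^{d+1}-1}{2^n}\right)\le e^{1-2n}.$$
Adding over the at most $4^n$ pairs $(x,y)$ gives:

**Proposition 2.** *Let $d\ge0$ be an integer and let $L$ be a uniformly random $l$-subset of $M$, where $n2^{n-d}\le l\le2^n$. With probability at least $1-e(2/e)^{2n}$, for every vertex $x$ all points visible from $x$ lie in $S(x,d)$.*

## 3. Recovery of Compact Classes

Suppose that the event of Proposition 2 occurs. By Proposition 1, whatever $f_0$ is, a vertex $x$ is recognized whenever $f_0$ is constant on $S(x,d)$. For $f_0\in K(n,k_1,k_2)$, an unrecognized vertex therefore satisfies
$$k_1-d<\rho(\tilde\alpha,x)<k_2+d.$$
It lies in the band or in one of at most $2d$ further layers around $\tilde\alpha$.

Each layer has at most $2^n/\sqrt n$ vertices. For completeness, this standard bound follows with $h=\lceil n/2\rceil$ from
$$\Bigl(2^{-n}\max_j C_n^j\Bigr)^2=\prod_{i=1}^h\Bigl(\frac{2i-1}{2i}\Bigr)^2\le\prod_{i=1}^h\frac{2i-1}{2i+1}=\frac1{2h+1}.$$
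Taking $d=\lceil\varepsilon\sqrt n\,\rceil$, we obtain the recovery theorem.

**Proposition 3 (main theorem).** *Let $\varepsilon\ge0$ and let $L$ be a uniformly random $l$-subset of $M$, where $n2^{n-\varepsilon\sqrt n}\le l\le2^n$. With probability at least $1-e(2/e)^{2n}$, simultaneously for all $k_1<k_2$ and all $f_0\in K(n,k_1,k_2)$, the fraction of unrecognized vertices is at most*
$$b+2\varepsilon+\frac2{\sqrt n}.$$
*In particular, if $b\to0$ and $\varepsilon=\varepsilon(n)\to0$, then with probability tending to 1 the continuation $f_1$ agrees with $f_0$ on $(1-o(1))2^n$ vertices.*

## 4. Limits of Recovery

Visible points also show where the rule fails. Let $L$ be a uniformly random $l$-subset, $l\ge1$. Fix vertices $x,x'$ with $f_0(x)\ne f_0(x')$ that differ in a set $D$ of $m$ coordinates.

Divide $M$ into blocks of $2^m$ vertices that agree outside $D$. List the vertices block by block, in nondecreasing order of the number of disagreements with $x$ outside $D$. Let $y$ be the first point of $L$ in this list. Outside $D$, a vertex of $[x,y]\cup[x',y]$ can disagree with $x$ only where $y$ does. It therefore lies in the block of $y$ or in an earlier block. If $y$ is the only learning point in its block, it is visible from both $x$ and $x'$, and by Proposition 1 one of them is unrecognized.

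Otherwise the positions of the first two learning points differ by some $g$ with $1\le g<2^m$. For fixed $g$, the set $L$ is determined by its last $l-1$ points, none of which heads the list. So each value of $g$ has probability at most $C_{2^n-1}^{l-1}/C_{2^n}^{l}=l/2^n$. Summing over $g$ gives:

**Proposition 4.** *Let $f_0(x)\ne f_0(x')$ and $\rho(x,x')=m$. For a uniformly random learning set of size $l\ge1$, the probability that both $x$ and $x'$ are recognized is at most $l2^{m-n}$.*

It follows that the condition $b\to0$ cannot be dropped. Given $1\le l=o(2^n)$, choose odd $m\to\infty$ with $l2^m=o(2^n)$. Put $f_0(x)=1$ exactly when fewer than half of the first $m$ coordinates equal 1, so that $f_0\in K(n,0,n)$. Complementing these coordinates divides $M$ into pairs to which Proposition 4 applies. The expected unrecognized fraction is thus at least $1/2-o(1)$.

Next, put $f_0(x)=1$ exactly when $x$ has at most $n/2$ ones. Here the band is empty. Fix $c>0$, suppose that $l\le2^{n-c\sqrt n}$, and take a layer $j$ with $0<n-2j\le c\sqrt n/2$. Independently of $L$, choose $x$ uniformly among the vertices with $j$ ones, and then $x'\ge x$ uniformly among those with $n-j$ ones. By symmetry $x'$ is uniform in its layer, and $\rho(x,x')=n-2j$.

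By Proposition 4, the expected number of unrecognized vertices in these two layers is at least $(1-2^{-c\sqrt n/2})C_n^j$. Different values of $j$ give disjoint pairs of layers. By the de Moivre–Laplace theorem, the sum of $2^{-n}C_n^j$ over these $j$ tends to $\Phi(c/2)-1/2$, where $\Phi$ is the standard normal distribution function. We have proved:

**Proposition 5.** *Fix $c>0$ and let $f_0$ be the indicator function of $S(\tilde0,\lfloor n/2\rfloor)$. For a uniformly random learning set of size $1\le l\le2^{n-c\sqrt n}$, the expected fraction of unrecognized vertices is at least $\Phi(c/2)-1/2-o(1)$.*

Since $n=2^{o(\sqrt n)}$, the function $\varepsilon(n)\to0$ in the recovery theorem cannot be replaced by any positive constant.

## Conclusion

Logic separation is the unanimous vote of the visible learning points. For a uniformly random learning set of size at least $n2^{n-d}$, these points almost always lie within distance $d$ of the vertex being classified. These two facts and the size of a layer give the theorem of Aslanyan and Ryazanov. For this rule and uniformly random learning sets, the size $2^{n-o(\sqrt n)}$ is also necessary for recovering all functions with a negligible band.
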